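# The Feedback–Delay Tradeoff of a Benes Packet Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Walrand run a Benes network near its maximum utility with four queues per module, by grouping the flows, splitting them at random, and letting them flow freely through the second half. We determine how far the delay of such a design can be reduced. Consider $N=2^n$ ports, independent Bernoulli arrivals with load at most $1-\epsilon$, and arbitrary source routing. Each server may announce one of $\sqrt N$ group labels per slot, and each module may use all upstream events. Any further coordination comes from a controller that sees everything and broadcasts $h$ bits per port per slot.

For $1\le h\le\max\{1,n/\log^4n\}$, we prove that the optimal worst-case mean delay is $\Theta(1/\epsilon+n\min\{1/\epsilon,\sqrt{n/h}\})$. If $\epsilon\ge N^{-1/50}$, the formula also holds for $0\le h<1$, so that no scheme without feedback improves on the order $n/\epsilon$. With one bit and $\epsilon\le n^{-1/2}$, the optimum is $\Theta(n^{3/2}+1/\epsilon)$. Four FIFO queues per module suffice to attain these bounds.

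## I. Introduction

Large data center networks are assembled from small switches, and a packet meets a queue at every stage. It is therefore important to know whether every stage must add a long wait when the network is heavily loaded.

Huang and Walrand [1] propose the Grouped-Backpressure algorithm (G-BP) for a $2^n\times2^n$ Benes network. It merges the flows into two groups, splits them at random, and leaves the second half of the network uncontrolled. They prove near-optimal utility, and their simulations suggest a delay of order $n^2$. One may hope to do better with more groups, with routes that depend on the destinations, or with richer feedback. We show that, over a wide range of parameters, the first two cannot improve on the order $n/\epsilon$ at load $1-\epsilon$, and we find the exact order of the gain from the third.

Several works study delay in related systems. [2] proves an $O(n/\epsilon)$ bound for greedy routing of Poisson traffic in hypercubes and butterflies, and [3] improves its heavy-load lower bound for the hypercube. [4] shows that random spraying builds up queues in a fully loaded three-level fat tree, whereas destination-based rotation does not. [5] and [6] schedule an input-queued switch centrally, with total backlogs $O(Nn/\epsilon^2)$ and $O(N\log(N/\epsilon)/\epsilon^{1+\gamma})$ for any fixed $\gamma>0$. Such schedules can also be run on a Benes network. [7] proves a delay lower bound for a dispatcher with limited messages and memory. However, these works do not determine the best delay of a multistage network under limited coordination.

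In this work, we prove two matching results.

- Under uniform Bernoulli traffic, every policy with throughput at least $1-\epsilon$ and feedback rate $h$, as defined in Section II, has delay $\Omega(n\min\{1/\epsilon,\sqrt{n/h},N^{1/50}\})$.
- Under any Bernoulli traffic with load at most $1-\epsilon$, and for $2\le b\le\sqrt N$, a central controller with feedback rate $O(n/b^2)$ achieves delay $O(nb+n\log^2n+1/\epsilon)$.

For example, at load $1-1/n$ the optimal delay is $\Theta(n^2)$ without feedback and $\Theta(n^{3/2})$ with one bit per port per slot. Reaching delay $O(n)$ requires $\Omega(n)$ bits.

The lower bound combines the total correlation of the sources with the Littlewood–Offord inequality. The algorithm builds on known tools. Its counters follow a measure-preserving walk, as in [8] and the compactly supported versions in [9], [10], with Barker's transition rule [11]. It also uses the rounding of [12], the sampling protocol of [13], and Ranade's sorted-order scheduling [14].

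Section II gives the model and Section III the labeling. Section IV develops the components, and Section V states the algorithm and the results. Section VI concludes. The longer proofs are in the appendices.

## II. System model

The network connects $N=2^n$ input servers to $N$ output servers through $2n-1$ columns of $N/2$ modules, where $n\ge2$. Each link carries one packet per slot. A packet crosses at most one link per slot, and buffers are unlimited. Throughout, $0<\epsilon\le1/2$, $\log$ has base 2, and $c,C$ denote positive absolute constants that may change between lines.

### A. Traffic and delay

In each slot, server $s$ generates at most one packet, whose destination is $d$ with probability $\lambda_{sd}$. The outcomes are independent across servers and slots. The *load* is the largest row or column sum of $(\lambda_{sd})$. The traffic is *uniform* if $\lambda_{sd}=\rho/N$ for some $\rho\le1$. A packet can be rejected only when it is generated.

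The *throughput* $\theta$ is the lower limit, as $T\to\infty$, of the expected number of deliveries in $T$ slots divided by $NT$. Let $Q(t)$ count the admitted packets present in slot $t$, including those at the input servers. Following Little's law, the *delay* is
$$D\triangleq\frac1{N\theta}\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[Q(t)].$$
Since each path has $2n$ links, $D\ge2n$.

### B. Feedback rate and objective

The *turn* of a packet at a module is the outgoing link assigned to it on arrival. For a horizon of $T$ slots, we define:

- $\Pi$: the slots in which each server generates packets, and all random bits of the policy;
- $X_s$: the destinations of the packets of server $s$, with $X=(X_1,\dots,X_N)$;
- $Y_0$: the admission decisions and the slots in which packets leave their servers;
- $Y_l$: the turns and departure slots in column $l$.

**Definition 1.** A policy has *feedback rate* at most $h$ if, for every $T$, there is a random variable $F$ with $H(F\mid\Pi)\le hNT+o(T)$ such that the following hold given $\Pi$ and $F$.

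1. In each slot, server $s$ announces one of at most $\sqrt N$ labels, as a function of $X_s$ and all earlier labels. Let $G$ denote all the labels.
2. The part of $Y_0$ concerning $s$ is a function of $G$ and $X_s$.
3. The turns in column $l$ of the packets of $s$ are a function of $G,Y_0,\dots,Y_{l-1}$ and $X_s$.
4. The departure slots in column $l$ are a function of $G,Y_0,\dots,Y_{l-1}$ and the turns in column $l$. ◇

Our objective is to find $D^*(n,\epsilon,h)$. This is the infimum, over policies that admit every packet and have feedback rate at most $h$, of the worst delay over all traffic with load at most $1-\epsilon$.

### C. Discussion

The variable $F$ may depend on the entire system. It can represent prices, congestion marks or grants. Taking $F=X$ shows that every causal policy has rate at most $n$.

Rate zero already includes hashing, spraying, per-flow round robin and destination-based routing over FIFO queues. It also allows arbitrary centralized control of the first half based on the group labels. Backpressure from the second half, in contrast, is charged to $F$.

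## III. Benes network structure and labeling

A *route* is a vector $(\sigma_1,\dots,\sigma_{n-1})\in\{\pm1\}^{n-1}$, where the *level-$j$ sign* $\sigma_j$ is the turn in column $j$. A *block* is a dyadic interval of input servers or of output servers. The recursive construction of the network [1, Sec. III] gives the following.

**Fact 1.** (a) Each link is labeled by a height $J\in\{0,\dots,n-1\}$, a string of $J$ signs, and a block $B$ of size $2^J$. A packet uses the link exactly when its route starts with that string and its source or destination lies in $B$. A path has one link of each height on each side.

(b) Packets at the same module in column $l\le n$ have the same first $l-1$ signs. Packets at the same module in column $n+i$ have the same first $i$ destination bits, and their turns are given by the next bit. ◇

For an interval $I$ of slots, let $A_B(I)$ count the packets generated in $I$ with source or destination in $B$. Let $a_e(I)$ count the packets generated in $I$ that use link $e$.

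## IV. Intuition and key components

### A. The idea

We first give a heuristic explanation. Suppose that a nearly saturated module holds about $b$ packets. Then the numbers of upper and lower turns in any window differ by $O(b)$. Uncoordinated sources would violate this over a window of length $Cb^2$. Each such window therefore needs about one bit of coordination. With about $nN$ modules, this gives $h\approx n/b^2$ and a delay of $nb\approx n\sqrt{n/h}$.

A source can balance its own packets, and it can make some columns trivial. It cannot do so in all the columns, because the turns of a packet must eventually reveal its $n$ destination bits.

### B. The coordination budget

Starting from the history $\mathcal G=(\Pi,F)$, we reveal information in steps. A step is *local* if it adds to $\mathcal G$ a vector $Z=(Z_1,\dots,Z_N)$ in which each $Z_s$ is a function of $X_s$ and $\mathcal G$. Its *cost* is the total correlation $\sum_sH(Z_s\mid\mathcal G)-H(Z\mid\mathcal G)$, which is nonnegative. The next lemma is an entropy form of the rectangle property of communication protocols.

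**Lemma 1.** Any finite sequence of local steps has total cost at most $H(F\mid\Pi)$. ◇

*Proof:* See Appendix A.

### C. The balancing counters

Fix $b\ge2$. Divide time into frames of $L$ slots, where $L$ is the power of two in $[256/\epsilon,512/\epsilon)$.

A *class* $g$ of level $j$ consists of a string of $j-1$ signs and a block of size $2^{j+i}$, where $0\le i\le n-1-j$. A packet belongs to $g$ if its route starts with that string and its source or destination lies in the block. Set $w_g=2^{i/2}$ and $b_g=\lceil bw_g\rceil$. The classes of any one packet at any one level satisfy
$$\sum_g 1/w_g\le\frac{2}{1-2^{-1/2}}<7.\tag{1}$$

Each class has an integer counter $x_g$. The counters start independently, with laws
$$\pi_g(x)\propto(b_g^2-x^2)^4,\qquad |x|<b_g.$$
Let $\pi$ be the product of these laws at a given level. At the end of each frame, we perform two steps for $j=1,\dots,n-1$ in turn.

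*Walk.* Take the packets of the frame in order of generation, breaking ties by server. Let $v$ be the indicator vector of the current packet's level-$j$ classes, and set
$$z_\pm=\frac{\pi(x\pm v)}{\pi(x)},\qquad p_\pm=\frac{z_\pm}{1+z_\pm},\qquad p_0=1-p_+-p_-.$$
With probability $p_\pm$, set $\sigma_j=\pm1$ and replace $x$ by $x\pm v$. Otherwise, *defer* the packet.

*Rounding.* Leaving the counters unchanged, sign the deferred packets by a fixed deterministic rule. In each class $g$, their signed sum must have absolute value at most $28w_g$ over the frame, and at most $28w_g\log L$ over each proper dyadic subinterval of the frame.

**Lemma 2.** (a) Both steps are well defined.

(b) With $\beta=8b+112\log^2L$, every link $e$ with block $B$ and every interval $I$ satisfy
$$a_e(I)\le A_B(I)/|B|+\epsilon|I|/4+\beta.\tag{2}$$

(c) Let $P$ be the law of the routes of a frame, given its traffic and starting counters. The expected relative entropy of $P$ from the uniform law is at most $CnNL/b^2$. ◇

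*Proof:* See Appendix B.

### D. Queue structure

A packet generated by server $s$ in slot $t$ has *rank* $Nt+s$. Each link reports a *watermark*, initially zero, which certifies that it has sent all its packets up to that rank.

In each slot, a link $e$ acts as follows. Let $k$ be the smaller watermark of the two links feeding its module, as of the previous slot. If any waiting packet for $e$ has rank at most $k$, the link sends the one of lowest rank. It then reports the largest $k'\le k$ such that no waiting packet for $e$ has rank at most $k'$.

An input server follows the same rule, taking $k=N(t-L)$ in slot $t\ge L$ and $k=0$ before. Thus it holds each packet until its frame is complete.

Every link sends in increasing rank. Hence a module needs only *four FIFO queues*, one for each pair of incoming and outgoing links.

**Lemma 3.** Suppose the load is at most $1-\epsilon$ and this scheduler is used with any holding time $L\ge0$.

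(a) If the routes always satisfy (2) for some $\beta\ge0$, then $D\le C(L+n(\beta+1)+1/\epsilon)$.

(b) If the routes are independent and uniform and $L=0$, then $D\le Cn/\epsilon$. ◇

*Proof:* See Appendix C.

## V. The Steered-Splitting algorithm

### A. Constructing the algorithm

We communicate the routes using the rejection sampling lemma of [13]. It states the following. Let $P$ have finite relative entropy $\kappa$ from $P'$. Given an infinite list of independent samples from $P'$, one can select an index whose sample has law $P$, and whose prefix-free encoding has expected length at most $\kappa+2\log(\kappa+1)+C$.

**Steered-Splitting.** Admit every packet, and perform the following.

- *Route selection:* For each frame, the public random bits supply a fresh list of independent uniform route assignments. The controller selects one with the law $P$ of Lemma 2(c) and broadcasts its index.
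- *Counter update:* The controller draws the new counters from their conditional law given the frame's traffic, the old counters and the selected routes.
- *Scheduling:* The servers and modules follow Section IV-D. ◇

The traffic, routes and counters then have exactly the joint law of Section IV-C.

### B. Performance analysis

We begin with the lower bound, in which $\sqrt{n/0}=\infty$.

**Theorem 1.** Under uniform traffic, every policy with feedback rate at most $h$ and throughput at least $1-\epsilon$ satisfies
$$D\ge c\Big(n+\frac1\epsilon+n\min\Big\{\frac1\epsilon,\sqrt{\frac nh},N^{1/50}\Big\}\Big).\quad◇$$

*Proof:* See Appendix D.

**Theorem 2.** Suppose the load is at most $1-\epsilon$ and $2\le b\le\sqrt N$. Then Steered-Splitting has feedback rate at most $Cn/b^2$ and delay at most $C(nb+n\log^2n+1/\epsilon)$. ◇

*Proof:* Let $F$ consist of the broadcast indices. The watermarks entering column $l$ are determined by $\Pi,Y_0,\dots,Y_{l-1}$, so Definition 1 holds without labels. By Lemma 2(c), a frame needs at most $CnNL/b^2+C$ bits on average. Since $b^2\le N$, this gives the rate.

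Lemmas 2(b) and 3(a) give $D\le C(nb+n\log^2L+1/\epsilon)$. Finally, $n\log^2L$ is $O(n\log^2n)$ if $1/\epsilon\le n^2$, and is $O(1/\epsilon)$ otherwise. ∎

**Corollary 1.** Suppose $0\le h\le\max\{1,n/\log^4n\}$, and either $h\ge1$ or $\epsilon\ge N^{-1/50}$. Then
$$D^*(n,\epsilon,h)=\Theta\Big(\frac1\epsilon+n\min\Big\{\frac1\epsilon,\sqrt{\frac nh}\Big\}\Big).\quad◇$$

*Proof:* In both cases the minimum is $O(N^{1/50})$, so Theorem 1 gives the lower bound. If $1/\epsilon\le\sqrt{n/h}$, or if $n$ is bounded, Lemma 3(b) gives the upper bound without feedback. Otherwise, apply Theorem 2 with $b=\max\{2,\sqrt{Cn/h}\}$. Here $b\le\sqrt N$ for large $n$, and $\log^2n=O(\sqrt{n/h})$. ∎

We now return to G-BP, with FIFO queues and ties broken by incoming link.

**Corollary 2.** Suppose G-BP has throughput at least $1-\epsilon$ under uniform traffic. Then $D\ge cn/\epsilon$ in each of the following cases:

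(i) $\epsilon\ge(\log n)/n$, for any parameters and utilities;

(ii) $\epsilon\ge N^{-1/50}$, and the long-run rejection rate per server is at most $\epsilon^2$. ◇

*Proof:* Let the label of a packet be its upper or lower division, and let $F$ list the admission decisions. Then $\Pi,F,G$ determine the entire first half, and the free-flow second half satisfies conditions 3 and 4. If the rejection rate is at most $\delta\le1/2$, the feedback rate is at most the binary entropy $H_2(\delta)\le\delta\log(e/\delta)$. Take $\delta=\epsilon$ in (i) and $\delta=\epsilon^2$ in (ii). In both cases $H_2(\delta)\le3n\epsilon^2$ and $1/\epsilon=O(N^{1/50})$, so Theorem 1 applies. ∎

Some cutoff depending on $N$ is necessary in Theorem 1. If every flow cycles through all its routes, then $h=0$ and (2) holds with $\beta=N^3$. Lemma 3(a) then gives delay $O(nN^3+1/\epsilon)$.

### C. Discussion on implementation

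Steered-Splitting needs $\epsilon$ but not the rates $\lambda_{sd}$. The broadcast can be replaced by one tag per packet, by applying [13] to each route conditioned on the earlier routes of its frame. By the chain rule, the tags have mean length $O(1+n/b^2)$, and a server needs only the tags of its own packets.

The controller is centralized and sees the destinations of waiting packets. We do not charge for its observations or its computation. The constants are large, so the results should be read as scaling laws.

## VI. Conclusion

We have determined the order of the optimal delay of a Benes packet network as a function of its feedback rate, for Bernoulli traffic and the parameter range of Corollary 1. In this range, source routing and up to $\sqrt N$ groups cannot by themselves improve the order attained by random splitting. For larger $h$, up to $n$, our bounds differ by a factor of $O(\log^2n)$. We leave open whether a distributed controller can attain the same tradeoff.

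## Appendix A – Proof of Lemma 1

Define $\Phi(\mathcal G)=\sum_sH(X_s\mid\mathcal G)-H(X\mid\mathcal G)\ge0$. The $X_s$ are independent given $\Pi$, so
$$\Phi(\Pi,F)\le H(X\mid\Pi)-H(X\mid\Pi,F)\le H(F\mid\Pi).$$
In a local step,
$$H(X_s\mid\mathcal G)\ge H(Z_s\mid\mathcal G)+H(X_s\mid\mathcal G,Z),\qquad H(X\mid\mathcal G)=H(Z\mid\mathcal G)+H(X\mid\mathcal G,Z).$$
Hence $\Phi$ falls by at least the cost of the step. ∎

## Appendix B – Proof of Lemma 2

**(Part a)** Let $k_g=b_g-|x_g|$ and $U=\sum_g1/k_g$, summed over the current packet's classes. We have
$$z_+z_-=\prod_g\Big[\Big(1-\frac1{(b_g-x_g)^2}\Big)\Big(1-\frac1{(b_g+x_g)^2}\Big)\Big]^4\in[1-8U^2,\,1].$$
Since $p_0=(1-z_+z_-)/((1+z_+)(1+z_-))$, it follows that
$$0\le p_0\le8U^2.\tag{3}$$

For the rounding, we use the argument of [12]. Give each constraint a tolerance equal to half its allowed bound. A slot lies in $\log L$ proper dyadic subintervals. So by (1), the reciprocal tolerances of the constraints containing any packet sum to at most one.

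Start all deferred signs at zero, and call a sign floating while it lies in $(-1,1)$. Call a constraint active if its number of floating signs exceeds its tolerance. While any sign floats, there are fewer active constraints than floating signs. We can therefore move the floating signs, preserving all active sums, until another sign reaches $\pm1$. After a constraint becomes inactive, its sum changes by at most twice its tolerance.

**(Part b)** An interval $I$ splits into at most $|I|/L$ frames and $2\log L$ proper dyadic subintervals. The signs chosen by the walk telescope in the counters. Hence the sum $\Delta_g(I)$ of all level-$j$ signs in a level-$j$ class $g$ satisfies
$$|\Delta_g(I)|\le w_g\big(4b+56\log^2L+28|I|/L\big).$$

Let $e$ have height $J$ and block $B$. Let $A_j$ count the packets in $A_B(I)$ whose first $j$ signs match those of $e$. Then $A_j=(A_{j-1}\pm\Delta_{g_j}(I))/2$ for a class $g_j$ of weight $2^{(J-j)/2}$. Therefore
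$$a_e(I)=A_J\le2^{-J}A_B(I)+\sum_{j=1}^J2^{-(J-j+1)}|\Delta_{g_j}(I)|.$$
Since $\sum_{i\ge0}2^{-i/2-1}<2$ and $56/L<\epsilon/4$, we obtain (2).

**(Part c)** Condition on all the traffic and on all signs of levels below $j$. These do not depend on the level-$j$ counters or coins, and they fix the vectors $v$ at level $j$. Each step of the walk is reversible for $\pi$, because
$$\pi(x)p_+(x)=\frac{\pi(x)\pi(x+v)}{\pi(x)+\pi(x+v)}=\pi(x+v)p_-(x+v).$$
Thus the counters have law $\pi$ before every step.

The normalizing sum of $\pi_g$ is at least $cb_g^9$, so $\pi_g(x)\le C(b_g-|x|)^4/b_g^5$. This gives $\mathbb E[k_g^{-4}]\le C/b_g^4$. By Minkowski's inequality and (1),
$$\mathbb E[U^4]\le C/b^4.\tag{4}$$
If every $k_g\ge2$, then $|\ln z_\pm|\le12U$, and so $|p_\pm-1/2|\le3U$. The latter bound is trivial if some $k_g=1$.

Record, level by level, the outcomes of the walk and then the signs of the deferred packets. Compare this record with a reference process that defers each packet independently with probability $b^{-2}$ and chooses every sign by a fair coin. Its routes are uniform.

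We use the chain rule, bounding relative entropy by the $\chi^2$ divergence. A deferred sign contributes one bit. By (3), one packet at one level contributes at most the expectation of
$$C\big(U^2+b^2p_0^2+b^{-2}\big)+p_0\le C'\big(U^2+b^2U^4+b^{-2}\big).$$
By (4), this expectation is $O(b^{-2})$. There are at most $nNL$ contributions, and passing from the record to the routes cannot increase relative entropy. ∎

## Appendix C – Proof of Lemma 3

It suffices to bound the expected time in the system of any given packet. Let $r=2n$, and let $f_e(k)$ be the slot in which the watermark of $e$ reaches $k$. Let $\chi_e(k)$ indicate that a packet of rank $k$ exists and uses $e$. The scheduling rule gives
$$f_e(k)\le\max\Big\{f_e(k-1)+\chi_e(k),\;1+\max_{e'\text{ feeding }e}f_{e'}(k)\Big\}.$$
The first term is omitted for $k=1$. For an input server's link, the inner maximum is replaced by $L$ plus the slot of rank $k$.

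Fix a destination $d$ and a slot $t$. A *staircase* $\Gamma$ is a path $e_1,\dots,e_r$ ending at $d$, together with slots $0\le t_0\le\dots\le t_r=t$. Its *span* is $u=t-t_0$. Put $I_i=[t_{i-1},t_i]$, so that $\sum_i|I_i|=u+r$. Let $\Psi(\Gamma)$ count the distinct packets that, for some $i$, are generated in $I_i$ and use $e_i$.

Unrolling the recursion counts each rank at most once. Hence a packet generated in slot $t$ for $d$ is delivered by slot
$$t+L+r+\max_\Gamma[\Psi(\Gamma)-u].\tag{5}$$

**(Part a)** For an input block $B$, independence and $e^{\epsilon/2}(1-\epsilon+\epsilon/e)\le1$ give
$$\mathbb E\exp\big(A_B(I)-(1-\epsilon/2)|B||I|\big)\le1.$$
Let $K$ be the positive part of the supremum of
$$A_B(I)-(1-\epsilon/2)|B||I|-3\ln(v+1)$$
over input blocks $B$, integers $v\ge0$, and intervals $I$ that start at $t-v$ and end by $t$. There are fewer than $2N$ blocks, so $\mathbb E[e^K]\le1+2N\sum_v(v+1)^{-2}\le5N$. Thus $\mathbb E[K]=O(n)$.

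Next, let $B_J$ be the output block of size $2^J$ containing $d$. Let $S_J(v)$ be $2^{-J}A_{B_J}([t-v+1,t])$ minus its mean. This is a random walk whose steps have variance at most $2^{-J}$. Set
$$\epsilon_J=2^{-J/2}\epsilon/64,\qquad K_J=\sup_{v\ge0}\big(|S_J(v)|-\epsilon_Jv\big).$$
Kingman's bound [15] states that a random walk with drift $-\mu<0$ and step variance $\nu$ has expected supremum at most $\nu/(2\mu)$. Applying it to both signs gives $\mathbb E[K_J]\le64\cdot2^{-J/2}/\epsilon$.

Now sum (2) along $\Gamma$. Using Fact 1(a) and $2\sum_J\epsilon_J\le\epsilon/8$, we get
$$\Psi(\Gamma)\le(1-\tfrac\epsilon4)(u+r)+r\beta+2K+6\ln(u+1)+2\sum_JK_J+\tfrac\epsilon8(u+1).$$
Since $6\ln(u+1)-\epsilon u/8\le C/\epsilon$, the maximum in (5) has mean $O(n(\beta+1)+1/\epsilon)$. Conditioning on the given packet fixes one server's outcome in one slot. This changes $K$ by at most $1$ and $K_J$ by at most $2^{-J}$, which proves (a).

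**(Part b)** Now $\Psi(\Gamma)$ is a sum of independent indicators, one for each server and slot. The packets of one slot use a given link at most $1-\epsilon$ times on average. Hence $\mathbb E\Psi(\Gamma)\le(1-\epsilon)(u+r)$. Write $\tilde\Psi=\Psi-\mathbb E\Psi$.

Consider the staircases of span at most $r2^M$. Obtain $\Gamma_q$ from $\Gamma$ by rounding each $t-t_i$ down to a multiple of $2^q$. Then $\Gamma_q$ determines $\Gamma_{q+1}$, and the number of possible $\Gamma_q$ is at most
$$2^r\binom{r2^{M-q}+r}{r}\le e^{r(M-q+3)}.$$
We write
$$\tilde\Psi(\Gamma)=\tilde\Psi(\Gamma_M)+\sum_{q<M}\big[\tilde\Psi(\Gamma_q)-\tilde\Psi(\Gamma_{q+1})\big].$$
The staircases $\Gamma_q$ and $\Gamma_{q+1}$ differ in at most $2r2^q$ link–slot pairs, and $\Gamma_M$ has at most $2r2^M$ such pairs. So the term with index $q\le M$ is a sum of independent centered variables bounded by 2, with variance at most $2r2^q$.

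By Bernstein's inequality, this term exceeds $\sqrt{4r2^qx}+2x$ with probability at most $e^{-x}$. Take $x=(r+1)(M-q+3)+z$ and use a union bound. With probability at least $1-e^{-z}$, all these staircases satisfy
$$\tilde\Psi(\Gamma)\le Cr(1+z)2^{M/2}.$$

Apply this with $M=\lceil2\log(1/\epsilon)\rceil+i$ and $z=y+i+1$ for every $i\ge0$. Assign each staircase to the least $i$ that covers its span. If $i\ge1$, then $\epsilon u\ge2^{i-1}r/\epsilon$. Thus, with probability at least $1-e^{-y}$, every staircase satisfies
$$\Psi(\Gamma)-u\le r-\epsilon u+C\frac r\epsilon(y+i+2)2^{i/2}\le C'\frac r\epsilon(1+y)^2.$$
Integrating this tail bound proves (b), since conditioning on the given packet changes $\Psi$ by at most one. ∎

## Appendix D – Proof of Theorem 1

We may assume $D<\infty$. Then $\sum_{t\le T}\mathbb E[Q(t)]\le NDT+o(T)$.

**(Part A – the output links)** The number $A$ of packets generated for one output in $\tau$ slots is dominated by a $\mathrm{Bin}(N\tau,1/N)$ variable. That variable has variance at least $3\tau/4$ and fourth central moment at most $4\tau^2$. Hölder's inequality therefore gives $\mathbb E(\tau-A)^+\ge\sqrt\tau/7$.

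During these slots, the output link idles at least $(\tau-A)^+$ times, less the initial backlog for that output. Averaging over outputs and starting slots gives $\epsilon\tau+D\ge\sqrt\tau/7$. With $\tau=\lceil(14\epsilon)^{-2}\rceil$, we get $D\ge1/(196\epsilon)-1$. Since $D\ge2n$, we conclude that $D\ge c(n+1/\epsilon)$.

**(Part B – revealing the turns)** Let $m=\min\{1/\epsilon,\sqrt{n/h},N^{1/50}\}$. It remains to show $D\ge cnm$. As $D\ge2n$, we may assume that $m$ exceeds a large absolute constant. Then $n$ is large, and $\epsilon$ and $h/n$ are small. Set
$$a=10^{-7},\qquad \tau=\lfloor a^2m^2\rfloor,\qquad W=\lceil n\tau^{3/2}\rceil,$$
and suppose for contradiction that $D\le an\sqrt\tau$.

Partition the first $T$ slots into windows of length $\tau$, apart from at most two shorter ones. Choose the offset so that $\mathbb E[Q(t)]$, summed over the boundaries of the full windows, is at most $NDT/\tau+o(T)$.

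A *cell* is a pair consisting of a module and a window. Its packets are those that reach the module during the window, and there are at most $2\tau$ of them. For large $T$, the number $M$ of cells satisfies
$$nNT/(2\tau)\le M\le nNT/\tau.$$

Call the overlapping intervals $[2iW,2(i+2)W)$, $i\ge0$, *periods*. Two packets *split* in column $l$ if they come from the same server, are generated in a common period, reach the same module of column $l$, and take different turns there.

Starting from $(\Pi,F)$, reveal the labels slot by slot, and then $Y_0$. Next, for $l=1,\dots,2n-1$:

1. Reveal all pairs that split in column $l$, together with their turns.
2. For one cell of column $l$ at a time, reveal the turns of its packets.

By Definition 1, $Y_l$ is known after these steps, and so are the packets of each cell in the next column. Every step is local.

**(Part C – the cells reveal much entropy)** The final history determines the destinations of all delivered packets. All revealed variables are functions of $(X,\Pi,F)$. Hence their conditional entropies sum to at least
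$$\big((1-\epsilon)n-h\big)NT-o(T).$$

The labels account for at most $nNT/2$ bits. The record $Y_0$ consists of an admission bit and a waiting time, truncated at the horizon, for each packet. A nonnegative integer variable with mean $\mu$ has entropy at most $\log(e(1+\mu))$. By concavity, $Y_0$ accounts for at most
$$NT\log(2e(1+D))+o(T)\le NT\big(0.02n+O(\log n)\big).$$

To bound the splits, define a record $\mathcal R$ as follows. For each server and period, sort the packets lexicographically by route, padding signs not yet chosen with $+1$. Record the order and the common-prefix length of each two neighbors. Do the same for the destination addresses. A period contains at most $4W$ packets of a server, and a packet lies in at most two periods. Since $\tau\le N^{1/25}$,
$$H(\mathcal R\mid\Pi)\le4NT\log(4W(n+1))\le NT\big(0.24n+O(\log n)\big).$$

For any two strings in a sorted list, $\mathcal R$ determines the first position at which they differ and their symbols there. By Fact 1(b), the splits in each column are thus a function of $\mathcal R$ and the preceding history. By the chain rule, all the splits together account for at most $H(\mathcal R\mid\Pi)$ bits.

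The cell steps therefore account for at least
$$NT\big((0.24-\epsilon)n-h-O(\log n)\big)\ge nNT/5$$
bits, which is at least $\tau/5$ per cell on average.

**(Part D – many cells are good)** Choose a cell uniformly at random, and draw the history just before its step. Let $S$ be the number of upper turns in the cell minus the number of lower turns. Call the cell and history *good* if:

- (i) given this history, the turns have entropy at least $\tau/10$;
- (ii) every packet of the cell reached the module less than $W$ slots after its generation;
- (iii) given this history, $|S|\le1800a\sqrt\tau$ with probability at least $1/2$.

The entropy in (i) is at most $2\tau$ and has mean at least $\tau/5$. So (i) holds with probability at least $0.05$.

On average, at most $(NDT+o(T))/W$ packets stay $W$ slots or longer within the horizon. Each lies in fewer than $2n$ cells. So (ii) fails with probability at most $4\tau D/W+o(1)\le5a<0.01$.

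By flow conservation, $|S|$ is at most the module's backlog at the two ends of the window plus the idle slots of its two outgoing links. The links leaving a column idle at most $\epsilon NT+o(T)$ times on average. The shorter windows contribute $o(1)$ to the average over cells. Since $\epsilon\sqrt\tau\le a$,
$$\mathbb E|S|\le\frac{2NDT/\tau+2n\epsilon NT}{M}+o(1)\le\frac{4D}n+4\epsilon\tau+o(1)\le9a\sqrt\tau.$$
By Markov's inequality, the conditional mean of $|S|$ is at most $900a\sqrt\tau$ with probability at least $0.99$, and then (iii) holds.

Altogether, the cell and history are good with probability at least $0.03$.

**(Part E – each good cell costs one bit)** Fix a good cell and history. Let $P$ be the conditional law of the turns, and let $P'$ be the product of its marginals over the servers. The cost at this history is the relative entropy of $P$ from $P'$.

By (ii), all packets of the cell were generated within $W+\tau\le2W$ slots, and hence in a common period. If two packets of one server in the cell split, each of that server's other packets in the cell splits from one of them. All their turns are then already known. Otherwise, their turns are known to be equal.

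Hence, under $P'$,
$$S=s_0+\sum_s\alpha_s\xi_s,$$
where $s_0$ is a constant, the $\alpha_s$ are positive integers, and the $\xi_s$ are at most $2\tau$ independent signs. Let $p_s\le1/2$ be the probability of the less likely value of $\xi_s$. By (i), $H_2(p)\le2\sqrt p$, and the Cauchy–Schwarz inequality,
$$\tau/10\le\sum_sH_2(p_s)\le2\sqrt{2\tau\textstyle\sum_sp_s}.$$
Thus $\mu\triangleq2\sum_sp_s\ge\tau/400$.

Generate $\xi_s$ by a fair coin with probability $2p_s$, and otherwise give it its more likely value. Let $K$ count the fair coins. The Littlewood–Offord inequality [16] states that a sum of $K$ independent fair signs with nonzero coefficients takes any given value with probability at most $\binom K{\lfloor K/2\rfloor}2^{-K}\le(K+1)^{-1/2}$. Also,
$$\mathbb E\frac1{K+1}=\int_0^1\mathbb E[y^K]\,dy\le\int_0^1e^{-\mu(1-y)}dy\le\frac1\mu.$$
So $S$ takes any given value with $P'$-probability at most $20/\sqrt\tau$. For large $\tau$, the event in (iii) has $P'$-probability at most
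$$(3600a\sqrt\tau+1)\cdot20/\sqrt\tau\le1/16.$$
Its $P$-probability is at least $1/2$. By data processing, the relative entropy is at least $\frac12\log16-1=1$.

Lemma 1 now gives
$$hNT+o(T)\ge0.03M\ge0.015\,nNT/\tau.$$
But $h\le n/m^2\le a^2n/\tau$, which is a contradiction as $T\to\infty$. Therefore $D>an\sqrt\tau\ge cnm$. ∎
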